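# Oscillatory instabilities in inhibitory networks of integrate-and-fire neurons with distributed synaptic times

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Fokker–Planck equation of an inhibitory network of leaky integrate-and-fire neurons, for any distribution of synaptic times with an exponential moment. When the noise intensity is constant, we prove that ω is the frequency of a neutral mode of some network if and only if the sine transform of the mean postsynaptic potential is negative at ω. If this transform is never negative, the stationary state is locally exponentially stable for every input and every inhibition strength. Otherwise, periodic solutions bifurcate at all but countably many of the allowed frequencies. For constant noise and a single synaptic time δ of any size, we obtain the optimal upper bound on the period at onset, which is less than 4δ. When recurrent inputs also generate noise, exponentially distributed synaptic times still give stability if synapses are weak and the rescaled threshold and reset stay in a compact set. They give instability when the number of connections grows with all other parameters fixed.

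## 1 Introduction

Recurrent inhibition can generate fast collective rhythms in neural tissue (Whittington et al 1995). Brunel and Hakim (1999) explained how this can happen in a network of noisy integrate-and-fire (IF) neurons that fire much more slowly than the rhythm. Their main result is that strong inhibition destabilizes the stationary state through a Hopf bifurcation. For a single synaptic time δ, much shorter than the membrane time constant, they found an onset period between 8δ/3 and 4δ. Outside this limit they solved the eigenvalue equation numerically. They also stated, without proof, that exponentially distributed synaptic times always give a stable stationary state.

Other studies have used limiting regimes or numerical solutions. Abbott and van Vreeswijk (1993) treated neurons with little or no noise. Brunel and Wang (2003) related the frequency to the synaptic latency and rise time through a phase condition. Brunel and Hansel (2006) followed the instabilities from weak to strong noise.

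The rigorous results closest to ours concern a single delay. Cáceres et al (2025) reduced linear stability to a condition on a Laplace transform. For zero delay and constant noise, global convergence at every inhibition strength was proved by Bhattacharya (2026) and in the preprint arXiv:2612.25111. Oscillations have been obtained for an approximating delay equation (Ikeda et al 2022) and in the limit of large delay (Rieutord and Salort 2026). Cormier et al (2021) proved a Hopf theorem for a different model, with random firing. To our knowledge, two questions have remained open:

i) which distributions of synaptic times allow the instability;

ii) which frequencies it can then have.

We answer both for constant noise, with no restriction on the other parameters. The main step is an inequality on the phase of the response of one neuron, valid for every threshold, reset and frequency. It excludes all frequencies at which the sine transform of the postsynaptic potential is nonnegative. A construction at weak noise shows that every other frequency occurs.

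We then turn to the non-linear equation and prove local stability in the first case and the existence of periodic solutions in the second. For a single synaptic time, we deduce a sharp bound on the period that does not require δ to be small. Finally, we consider inhomogeneous neurons and recurrent noise. With recurrent noise, the statement on exponential distributions holds under a weak-synapse condition and fails in general. The proofs are collected in the appendices.

## 2 Description of the network

Time is measured in units of the membrane time constant. A neuron fires when its potential reaches $V_\theta$ and is immediately reset to $V_r<V_\theta$. The probability density $p(V,t)$ is continuous, and for $V<V_\theta$, $V\ne V_r$, it obeys

$$\partial_t p=\frac{\sigma^2}{2}\partial_V^2p+\partial_V[(V-\mu)p],\qquad p(V_\theta)=0,\qquad \partial_Vp(V_\theta)=[\partial_Vp]_{V_r}=-\frac{2\nu}{\sigma^2}. \tag{1}$$

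Here $\nu(t)$ is the firing rate and $[\,\cdot\,]$ denotes a jump. The input is given by

$$\mu=\mu_{ext}-b_1\,K*\nu,\qquad \sigma^2=\sigma_{ext}^2+b_2\,K*\nu,$$

with $\sigma_{ext}>0$, $b_1>0$ and $b_2\ge0$. The distribution of synaptic times $K$ is a probability measure on $[0,\infty)$. We assume throughout that $\int e^{\eta_0t}K(dt)<\infty$ for some $\eta_0>0$.

In the sparse network of Brunel and Hakim, each neuron has $C$ synapses of efficacy $J$, so that $b_1=CJ$ and $b_2=CJ^2$. We treat $C$ as a real parameter. Constant noise, $b_2=0$, is the limit of many weak synapses at fixed $CJ$. It is the case usually considered in the mathematical literature (see Cáceres et al 2011).

The shape of the mean postsynaptic potential and its Laplace transform are

$$h(t)=\int_{[0,t]}e^{-(t-s)}K(ds),\qquad \hat h(\lambda)=\frac{\hat K(\lambda)}{1+\lambda}.$$

Our results are expressed through its sine transform

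$$S(\omega)=\int_0^\infty h(t)\sin\omega t\,dt=-\operatorname{Im}\hat h(i\omega)=\frac{\omega\operatorname{Re}\hat K(i\omega)-\operatorname{Im}\hat K(i\omega)}{1+\omega^2}. \tag{2}$$

## 3 Analysis of the network dynamics

### 3.1 Stationary states

Consider a stationary state with rate $\nu_0$ and input $\mu_0,\sigma_0$. Set

$$y=\sqrt2\,\frac{V-\mu_0}{\sigma_0},\qquad G=\sqrt2\,\frac{b_1\nu_0}{\sigma_0},\qquad H=\frac{b_2\nu_0}{\sigma_0^2},\qquad \nu=\nu_0(1+n),\qquad \bar n=K*n.$$

Our $y$ and $G$ are $\sqrt2$ times those of Brunel and Hakim. Let $r<\theta$ be the values of $y$ at reset and threshold, and let $\nu_0Q$ be the density of $y$. With primes denoting derivatives in $y$, Eq. (1) becomes

$$\partial_tQ=Q''+(yQ)'+\bar n\,(GQ'+HQ''),\qquad Q(\theta)=0,\qquad Q'(\theta)=[Q']_r=-\frac{1+n}{1+H\bar n}. \tag{3}$$

The stationary solution is $Q_0(y)=e^{-y^2/2}\int_{\max(y,r)}^\theta e^{x^2/2}dx$. Normalization gives $1/\nu_0=I(0)$, where

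$$I(\lambda)=\int_0^\infty s^{\lambda-1}e^{-s^2/2}\,(e^{s\theta}-e^{sr})\,ds,\qquad \operatorname{Re}\lambda>-1. \tag{4}$$

Every choice of $r<\theta$, $G>0$ and $0\le H<1$ comes from a network with the given $V_r,V_\theta$. Indeed, $(r,\theta)$ determines $\mu_0,\sigma_0,\nu_0$, and $(G,H)$ then determines $b_1,b_2,\mu_{ext},\sigma_{ext}$. We therefore fix $K$ and call the quadruple $(r,\theta,G,H)$ a *network*. Constant noise means $H=0$.

### 3.2 Linear stability

The function $I$ has no zeros in $\operatorname{Re}\lambda\ge0$ (Appendix A.1). Put $X(\lambda)=I(\lambda+1)/I(\lambda)$. In this half-plane, the linearization of (3) has a mass-preserving mode proportional to $e^{\lambda t}$ exactly when

$$\Delta(\lambda):=1+\hat h(\lambda)X(\lambda)\left[G-H\,\frac{1+\lambda}{2+\lambda}\,X(\lambda+1)\right]=0. \tag{5}$$

This is the eigenvalue equation of Brunel and Hakim in another notation (see also Lindner and Schimansky-Geier 2001). It is derived in Appendix A.4.

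We call a network *linearly stable* if $\Delta$ has no zero with $\operatorname{Re}\lambda\ge0$, and *unstable* if it has a zero with $\operatorname{Re}\lambda>0$. A number $\omega>0$ is a *neutral frequency* if $\Delta(i\omega)=0$.

**Proposition 1.** *For all $r<\theta$ and all $\omega>0$, one has $\operatorname{Im}X(i\omega)>0$.*

The relative response of the firing rate to a modulated mean input is $X(i\omega)/(1+i\omega)$. The proposition thus says that the firing rate always leads the passive membrane response, by an angle strictly between 0 and π. Deducing stability from such a phase bound is the classical passivity argument (Zames 1966). Here it gives a condition that is also necessary.

**Theorem 1.** *Consider networks with $H=0$.*

*(a) Every neutral frequency satisfies $S(\omega)<0$. If $S\ge0$ on $(0,\infty)$, every network is linearly stable.*

*(b) If $\omega>0$ and $S(\omega)<0$, there are networks with arbitrarily small $\nu_0$ for which ω is a neutral frequency, and which are limits of unstable networks.*

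The networks constructed for (b) have weak noise and a mean input above threshold. The criterion is easy to apply to the usual distributions.

**Corollary 1.** *Let $H=0$. If $K$ has a convex density on $(0,\infty)$, for instance an exponential one, every network is linearly stable. If $K([0,t])=o(t)$ as $t\to0$, some networks are unstable.*

*Proof.* A convex integrable density is nonincreasing, and its sine and cosine transforms are nonnegative. Hence $S\ge0$ by (2).

For the second statement, Parseval's formula gives, for real $\lambda>0$,

$$\lambda^2\hat h(\lambda)=\frac2\pi\int_0^\infty\frac{\lambda^2}{\lambda^2+\omega^2}\,\omega S(\omega)\,d\omega .$$

If $S\ge0$, the left side is positive and nondecreasing in λ. But $K([0,t])=o(t)$ implies that $\lambda\hat K(\lambda)=\lambda^2\int_0^\infty e^{-\lambda t}K([0,t])\,dt$ tends to zero as $\lambda\to\infty$, and so does $\lambda^2\hat h$. Therefore $S$ takes negative values. ∎

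Thus any latency, however short, allows the instability. So does any density that rises continuously from zero.

### 3.3 Non-linear analysis

Let $\mathcal H=L^2((-\infty,\theta),e^{y^2/2}dy)$. Let $\mathcal V$ be the space of functions with $q,q',yq\in\mathcal H$ and $q(\theta)=0$, with its natural norm. The size of a perturbation of zero mass is measured by

$$\epsilon=\|Q(\cdot,0)-Q_0\|_{\mathcal V}+\sup_{t\le0}|n(t)|.$$

We call a network *locally exponentially stable* if there are $c,\eta>0$ such that, whenever ε is small enough, (3) has a unique global solution (in the class specified in Appendix B) and

$$\|Q(\cdot,t)-Q_0\|_{\mathcal V}\le c\,\epsilon\,e^{-\eta t},\qquad \|e^{\eta t}n\|_{L^2(0,\infty)}\le c\,\epsilon .$$

**Theorem 2.** *Consider networks with $H=0$.*

*(a) A linearly stable network is locally exponentially stable. In particular, all networks are so when $S\ge0$ on $(0,\infty)$.*

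*(b) For all but countably many $\omega>0$ with $S(\omega)<0$, the networks of Theorem 1(b) can be chosen to be bifurcation points. That is, for every small $\epsilon>0$ there is a network, tending to the chosen one as $\epsilon\to0$, for which (3) has a nonnegative normalized solution of minimal period $2\pi/\omega$, with $n(t)=\epsilon\cos\omega t+o(\epsilon)$.*

### 3.4 A single synaptic time

When all synaptic times equal $\delta>0$, we have $S(\omega)=\sin(\omega\delta+\arctan\omega)/\sqrt{1+\omega^2}$. The neutral frequencies of networks with $H=0$ are therefore exactly those for which $\omega\delta+\arctan\omega$ lies in $(\pi,2\pi)$ modulo $2\pi$. Define $\omega_*$ and $T_*$ by

$$\omega_*\delta+\arctan\omega_*=\pi,\qquad T_*=2\pi/\omega_* .$$

Then $2\delta<T_*<4\delta$.

**Theorem 3.** *Let $H=0$ and let all synaptic times equal $\delta>0$.*

*(a) For every $r<\theta$ there is $G_c\in(0,\infty)$ such that the network is locally exponentially stable for $G<G_c$ and has a neutral frequency at $G=G_c$. It is unstable for all sufficiently large $G$.*

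*(b) Every neutral mode has period less than $T_*$.*

*(c) The bound is optimal. If $r=\theta-1$ and $\theta\to\infty$, the period of any neutral mode at $G_c$ tends to $T_*$.*

The limit in (c) is the regime of rare, noise-driven firing. For a membrane time constant of 20 ms and $\delta=2$ ms, $T_*$ is about 7.7 ms.

Part (b) also shows that, for $H=0$, the high-frequency expansion of Brunel and Hakim misses no slow neutral mode. As $\delta\to0$ with $r,\theta$ fixed, all neutral frequencies exceed $\pi/2\delta$. By Lemma 2(a) below, Eq. (5) then reads $Ge^{-i\omega\delta-i\pi/4}=-\sqrt\omega\,(1+o(1))$, which gives their period $8\delta/3$.

## 4 Extensions

### 4.1 Effect of inhomogeneous neurons

Suppose that the network consists of finitely many groups with constant noise and a common membrane time constant. Each group has its own $V_r,V_\theta,\mu_{ext},\sigma_{ext}$ and $b_1$. All are inhibited through $K$ by the mean rate $\nu_0(1+n)$ of the whole network.

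For a mode $e^{\lambda t}$, Appendix A.4 gives the relative rate variation of group $j$ as $n_j=-\hat h\,G_jX_j\,n$, with $G_j>0$. Moreover $n=\sum_j\pi_jn_j$, where $\pi_j$ is the share of spikes emitted by group $j$ in the stationary state. The eigenvalue equation is therefore

$$1+\hat h\sum_j\pi_jG_jX_j=0.$$

The sum has positive imaginary part at $\lambda=i\omega$, $\omega>0$, is positive at $\lambda=0$, and is $O(|\lambda|^{1/2})$ at infinity. These are the only properties used to prove Theorem 1(a), which thus holds for such networks too.

### 4.2 Effect of recurrent noise

In the sparse network, $H/G=J/(\sqrt2\,\sigma_0)$. This ratio is small when one synaptic event is small compared with the total fluctuation.

**Theorem 4.** *(a) For every compact set of pairs $r<\theta$ there is $\epsilon_0>0$ with the following property. If $(r,\theta)$ lies in this set and $H\le\epsilon_0G$, every neutral frequency satisfies*

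$$S(\omega)<H\omega\,|\hat h(i\omega)|^2. \tag{6}$$

*If no $\omega>0$ satisfies (6), such a network is linearly stable. If in addition $K$ has a bounded density, it is locally exponentially stable.*

*(b) The networks of Theorems 1(b) and 2(b) can also be chosen with $H>0$.*

For an exponential distribution, $\hat K(i\omega)$ lies in the half-disc $\{|z|^2\le\operatorname{Re}z,\ \operatorname{Im}z\le0\}$ for all $\omega>0$. By convexity the same holds for every mixture of exponentials. Eq. (2) then gives $S\ge\omega|\hat h|^2$, so (6) is never satisfied. This proves the statement of Brunel and Hakim on exponential distributions under the hypotheses of Theorem 4(a). Some such hypothesis is needed.

**Theorem 5.** *Let $K$ be exponential with mean $\delta>0$, and let $b_1=CJ$, $b_2=CJ^2$. Fix $V_r,V_\theta,J,\mu_{ext}$ and $\sigma_{ext}$. For all sufficiently large $C$, every stationary state is unstable. More precisely, $\theta\to\infty$ as $C\to\infty$, and $\Delta$ has zeros*

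$$\lambda=(\theta^2/\delta)^{1/3}e^{\pm i\pi/3}(1+o(1)).$$

## 5 Conclusion

With constant noise, the shape of the postsynaptic potential alone decides whether an inhibitory IF network can lose stability, and at which frequencies neutral modes can occur. The input, the noise level and the coupling strength only select among these frequencies. Recurrent noise can create an instability that the mean inhibition cannot.

Several questions remain. Our stability result is local, whereas the zero-delay results quoted in the introduction are global. We have not excluded large oscillations coexisting with a stable stationary state. The neutral mode of Theorem 1(b) need not be the first to appear as $G$ increases, and we have not determined the stability of the periodic solutions. For $H>0$, we have only a sufficient condition for stability.

# Appendix

Throughout, $\operatorname{Re}\lambda\ge0$, and $c$ denotes a positive constant that may change from line to line.

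## A Linear stability

### A.1 A Riccati estimate

Let

$$w(y)=w_\lambda(y)=\int_0^\infty s^\lambda e^{sy-s^2/2}\,ds .$$

Then $w_\lambda'=w_{\lambda+1}$, and integration by parts gives

$$w''-yw'=(1+\lambda)w. \tag{7}$$

Also $I(\lambda)=\int_r^\theta w\,dy$ and $I(\lambda+1)=w(\theta)-w(r)$. The substitution $s=x/|y|$ shows that $w_\lambda\sim\Gamma(\lambda+1)|y|^{-\lambda-1}$ as $y\to-\infty$. Hence $\psi=w'/w$ and $\psi'=w''/w-\psi^2$ both tend to zero at $-\infty$. Write

$$\psi=\alpha+i\beta,\qquad \gamma=\alpha-y,\qquad \kappa=\psi-y/2,$$

with α and β real.

**Lemma 1.** *Let $\lambda\ne0$. Then $w$ has no real zeros and $I(\lambda)\neq0$. For all $y$, we have $\alpha>0$, $\gamma>0$ and $|\kappa'|<1/2$, and β has the sign of $\operatorname{Im}\lambda$.*

*Proof.* The function $u=(w'-yw)/\lambda$ satisfies $u'=w$ and $u''-yu'=\lambda u$. Multiply (7) by $e^{-y^2/2}\bar w$ and the equation for $u$ by $e^{-y^2/2}\bar u$. Integrating, we get

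$$e^{-y^2/2}w'\bar w=\int_{-\infty}^ye^{-x^2/2}\left(|w'|^2+(1+\lambda)|w|^2\right)dx,$$

$$e^{-y^2/2}u'\bar u=\int_{-\infty}^ye^{-x^2/2}\left(|u'|^2+\lambda|u|^2\right)dx .$$

The first identity gives $w\ne0$, $\alpha>0$ and the sign of β. The second shows that $|u|$ is strictly increasing, so $I(\lambda)=u(\theta)-u(r)\ne0$. It also gives $\gamma|w|^2=\operatorname{Re}(\bar\lambda\,u'\bar u)>0$.

It follows that $\operatorname{Re}\kappa=(\alpha+\gamma)/2>|\alpha-\gamma|/2=|y|/2$. By (7),

$$\kappa'+\kappa^2=\lambda+\frac12+\frac{y^2}4, \tag{8}$$

so that $\kappa''+2\kappa\kappa'=y/2$. Since $\kappa'$ is bounded at $-\infty$, we may integrate this linear equation for $\kappa'$ from $-\infty$:

$$|\kappa'(y)|=\left|\int_{-\infty}^y\frac x2\,e^{-2\int_x^y\kappa}\,dx\right|<\int_{-\infty}^y\operatorname{Re}\kappa(x)\,e^{-2\int_x^y\operatorname{Re}\kappa}\,dx=\frac12 .\qquad∎$$

For $\lambda=0$, $I(0)>0$ is clear from (4).

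### A.2 Proof of Proposition 1

Let $\lambda=i\omega$ with $\omega>0$. The plane curve $y\mapsto u(y)$ has speed $m=|w|$, turning rate $\beta>0$ and radius of curvature $\rho=m/\beta$. Note that $m'/m=\alpha>0$.

*Step 1: both ρ and $m^2/\rho$ have positive derivative.* Their logarithmic derivatives are $A/\beta$ and $B/\beta$, where $A=\alpha\beta-\beta'$ and $B=\alpha\beta+\beta'$. The real and imaginary parts of $\psi'+\psi^2-y\psi=1+i\omega$ are

$$\alpha'=1+\beta^2-\alpha\gamma,\qquad \beta'=\omega-(\alpha+\gamma)\beta .$$

Thus $A=(2\alpha+\gamma)\beta-\omega$ and $B=\omega-\gamma\beta$. Differentiating, and using $\gamma'=\alpha'-1$, we obtain

$$A'+(2\alpha+\gamma)A=(2\alpha'+2\alpha^2+\beta^2)\beta,\qquad B'+\gamma B=(1-\alpha'+\alpha\gamma)\beta .$$

By Lemma 1, $\alpha'=\frac12+\operatorname{Re}\kappa'$ lies in $(0,1)$, so both right sides are positive. The coefficients $2\alpha+\gamma$ and γ are positive, and $A,B\to0$ at $-\infty$. Variation of constants gives $A>0$ and $B>0$.

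*Step 2: the phase inequality.* Multiplying $w$ by a constant does not change $X=(w(\theta)-w(r))/\int_r^\theta w$, so we may assume that $w(r)=1$. Use the continuous argument φ of $w$ as variable on $[r,\theta]$. It increases from 0 to some $\Phi>0$, and $w(\theta)=Me^{i\Phi}$ with $M>1$. Let $\rho_0,\rho_1$ be the values of ρ at $r$ and θ. Step 1 gives

$$\rho_0<\rho_1<M^2\rho_0. \tag{9}$$

We integrate by parts, as in the Tait–Kneser theorem on nested osculating circles (see Ghys et al 2013):

$$\int_r^\theta w\,dy=\int_0^\Phi\rho\,e^{i\varphi}d\varphi=-iW,\qquad W=\rho_0(e^{i\Phi}-1)+\int_0^\Phi(e^{i\Phi}-e^{i\varphi})\,d\rho(\varphi).$$

With $Z=Me^{i\Phi}-1$, we have $X=iZ/W$. It remains to show that $\operatorname{Re}(Z\bar W)>0$.

Put $d=1-\cos\Phi\ge0$. Then $\operatorname{Re}[Z(e^{-i\Phi}-1)]=(M+1)d$. Since $|Z|^2=(M-\cos\Phi)^2+\sin^2\Phi$ and $\sin^2\Phi\le2d$,

$$\operatorname{Re}[Z(e^{-i\Phi}-e^{-i\varphi})]\ \ge\ M-\cos\Phi-|Z|\ \ge\ -\frac{\sin^2\Phi}{2(M-\cos\Phi)}\ \ge\ -\frac d{M-1}.$$

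The first inequality is strict for all but finitely many φ, and $d\rho$ has a positive density. Hence, by (9),

$$\operatorname{Re}(Z\bar W)>(M+1)\,d\,\rho_0-\frac{d\,(\rho_1-\rho_0)}{M-1}=\frac{d\,(M^2\rho_0-\rho_1)}{M-1}\ge0 .\qquad∎$$

### A.3 Asymptotic behaviour of the response

**Lemma 2.** *(a) As $|\lambda|\to\infty$, $X(\lambda)=\sqrt\lambda+O(1)$, locally uniformly in $r<\theta$.*

*(b) As $\theta\to\infty$ with $0<\theta-r\le1$, $X(\lambda)=\theta+o(1)$, uniformly for $|\lambda|\le\theta^{3/4}$.*

*(c) If $r=\theta-1$, θ is large and $|\lambda|\ge\theta^{3/4}$, then $|X(\lambda)|\le c\,(\theta+|\lambda|^{1/2})$.*

*Proof.* By (8) and Lemma 1, $|\kappa^2-y^2/4-\lambda|<1$. Consequently

$$u=\frac{(\kappa-y/2)\,w}{\lambda}=\frac w\psi\left(1+O(|\lambda|^{-1})\right),$$

with an absolute constant. We insert this in $X=(w(\theta)-w(r))/(u(\theta)-u(r))$.

In case (a), $\operatorname{Re}\kappa>0$ gives $\psi=\sqrt\lambda+O(1)$ on $[r,\theta]$. Hence $w(r)/w(\theta)=O(e^{-c|\lambda|^{1/2}})$, and (a) follows.

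In case (c), $|\kappa|$ and $|\psi|$ are comparable to $\theta+|\lambda|^{1/2}$ on $[r,\theta]$. Also $|w(r)/w(\theta)|\le e^{-r}$, because $\alpha>y$. Hence $X=\psi(\theta)(1+o(1))$, and (c) follows.

For (b), put $\varpi(s)=(1-e^{-s(\theta-r)})/s$ and $s=\theta+x$. Then

$$X-\theta=\frac{\int_{-\theta}^\infty x\,E(x)\,e^{-x^2/2}dx}{\int_{-\theta}^\infty E(x)\,e^{-x^2/2}dx},\qquad E(x)=\left(\frac s\theta\right)^\lambda\frac{\varpi(s)}{\varpi(\theta)} .$$

Since $\varpi$ decreases and $s\varpi$ increases, $\varpi(s)/\varpi(\theta)$ lies between 1 and $\theta/s$. It is also at most $\varpi(0)/\varpi(\theta)\le1+\theta$. Using the first bound for $s\ge\theta/2$ and the second for $s<\theta/2$, we find $|E(x)|\le2(1+|x|)e^{|x|}$. For each $x$, $E(x)\to1$ uniformly in λ and $r$. Dominated convergence gives (b). ∎

Part (a) implies, locally uniformly in the parameters of the network,

$$\Delta(\lambda)=1-H\hat K(\lambda)+O(|\lambda|^{-1/2}). \tag{10}$$

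Since $H<1$ and $|\hat K|\le1$, the function Δ is bounded, and it is bounded away from zero for large $|\lambda|$.

### A.4 The eigenvalue equation

Let $L_D$ be the operator $q\mapsto q''+(yq)'$ on $\mathcal H$, with the condition $q(\theta)=0$ and no reset. The map $q\mapsto f=e^{y^2/4}q$ transforms it into the Dirichlet harmonic oscillator $f''-(y^2/4-1/2)f$, with domain $\{f\in H^2\cap H^1_0:\ y^2f\in L^2\}$. So $L_D$ is self-adjoint and nonpositive, with compact resolvent and form domain $\mathcal V$. Its graph norm controls $q'$ and $q''$ in $\mathcal H$.

To include the reset, let $\ell=\theta-r$ and choose a smooth χ supported in $(r,\theta]$ and equal to 1 near θ. Define

$$(Uq)(y)=q(y)+\mathbf 1_{y<r}\,\chi(y+\ell)\,q(y+\ell).$$

Since $(U-1)^2=0$, the map $U$ is an isomorphism of $\mathcal H$ and of $\mathcal V$. Let $\mathcal D$ be the inverse image under $U$ of the domain of $L_D$, with the induced norm. Its elements are continuous and piecewise $H^2$, and the conditions they satisfy at θ and $r$ are exactly $q(\theta)=0$ and $[q']_r=q'(\theta)$.

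On $\mathcal D$, set

$$Lq=q''+(yq)',\qquad \mathcal Bq=Gq'+Hq'',$$

with derivatives taken separately on each side of $r$. Both operators map $\mathcal D$ boundedly into $\mathcal H_0=\{f\in\mathcal H:\int f=0\}$. Also $Q_0\in\mathcal D$, $LQ_0=0$ and $Q_0'(\theta)=-1$.

**Lemma 3.** *For $f\in\mathcal H_0$, the equation $(\lambda-L)q=f$ has a unique solution in $\mathcal D\cap\mathcal H_0$. With $c$ independent of λ,*

$$|\lambda|\,\|q\|_{\mathcal H}+\|q\|_{\mathcal D}\le c\,\|f\|_{\mathcal H}. \tag{11}$$

*If $f=\hat K(\lambda)\,\mathcal BQ_0$, then $1-H\hat K(\lambda)+q'(\theta)=\Delta(\lambda)$.*

*Proof.* For $|\lambda|\ge1$, the spectral theorem gives (11) for $L_D$, together with the bound $\|q\|_{\mathcal V}\le c|\lambda|^{-1/2}\|f\|_{\mathcal H}$. The difference $ULU^{-1}-L_D$ involves only translates of $q$ and $q'$, with bounded, compactly supported coefficients. It is therefore bounded from $\mathcal V$ to $\mathcal H$. A Neumann series gives solvability and (11) for $L$ when $|\lambda|$ is large. The resolvent is compact and preserves $\mathcal H_0$. So it remains to exclude eigenvalues of $L$ on $\mathcal H_0$ in the closed right half-plane.

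For $q\in\mathcal D$ and smooth $v$ with polynomially bounded derivatives, integration by parts gives

$$\int v\,Lq=\int q\,(v''-yv')+q'(\theta)\,(v(\theta)-v(r)). \tag{12}$$

Let $v$ be a primitive of $w_\lambda$. By (7), $v''-yv'-\lambda v$ is constant. So $(\lambda-L)q=f$ and $\int q=0$ imply

$$-q'(\theta)\,I(\lambda)=\int vf. \tag{13}$$

If $f=0$, then $q'(\theta)=q(\theta)=0$. Uniqueness for the differential equation gives $q=0$ on $[r,\theta]$, and then below $r$. This proves the first assertion.

Next, (12) with $v=w_\lambda$ and $q=Q_0$ gives $\int w_\lambda Q_0=I(\lambda+1)/(1+\lambda)$. For a primitive $v$ of $w_\lambda$, it follows that

$$\int vQ_0'=-\frac{I(\lambda+1)}{1+\lambda},\qquad \int vQ_0''=-I(\lambda)+\frac{I(\lambda+2)}{2+\lambda}.$$

Substitution in (13) proves the last assertion. ∎

A mode of the linearization of (3) satisfies $(\lambda-L)q=n\hat K\,\mathcal BQ_0$ and $n(1-H\hat K)+q'(\theta)=0$. By Lemma 3, a nonzero mode of zero mass exists if and only if (5) holds.

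### A.5 Proof of Theorem 1

*(a)* If $\Delta(i\omega)=0$, then $\hat h(i\omega)=-1/(GX(i\omega))$. By Proposition 1 this has positive imaginary part, so $S(\omega)<0$.

Suppose that $S\ge0$, and replace $G$ by $sG$ with $0\le s\le1$. There is no zero on the imaginary axis, since $\Delta(0)=1+sGX(0)>0$ and $\Delta(\bar\lambda)=\overline{\Delta(\lambda)}$. By (10), there is none outside a fixed half-disc. By the argument principle, the number of zeros in the half-disc does not depend on $s$. It is zero for $s=0$.

*(b)* The number $z=-1/\hat h(i\omega)$ has positive imaginary part, and we must solve $GX(i\omega)=z$. Take

$$\theta=-a,\qquad r=-ae^T,\qquad G=ag,$$

with $a,T,g>0$. Then $GX(\lambda)=g\,\tilde I(\lambda+1)/\tilde I(\lambda)$, where

$$\tilde I(\lambda)=a^\lambda I(\lambda)=\int_0^\infty x^{\lambda-1}e^{-x^2/2a^2}\left(e^{-x}-e^{-xe^T}\right)dx .$$

This function is real-analytic in $(T,a)$. It extends continuously to $a=\infty$, together with its derivative in $T$. There it equals $\Gamma(\lambda)(1-e^{-\lambda T})$, to be read as $T$ when $\lambda=0$. This is the noiseless limit, which goes back to Abbott and van Vreeswijk (1993). For $a=\infty$ and real $x$ with $xT\notin2\pi\mathbb Z$,

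$$GX(ix)=g\,ix\,\frac{1-e^{-(1+ix)T}}{1-e^{-ixT}}=\frac{g\,x\,(1+e^{-T})}2\left[\tanh\frac T2\,\cot\frac{xT}2+i\right]. \tag{14}$$

Fix an integer $j\ge1$ and let $T$ range over $(2\pi j/\omega,\,2\pi(j+1)/\omega)$. The function $\tanh(T/2)\cot(\omega T/2)$ goes from $+\infty$ to $-\infty$, with derivative

$$\frac{\sin\omega T-\omega\sinh T}{4\cosh^2(T/2)\,\sin^2(\omega T/2)}<0 .$$

So at $a=\infty$ there is a pair $(g_0,T_0)$ with $GX(i\omega)=z$, and the Jacobian of $(g,T)\mapsto GX(i\omega)\in\mathbb C$ is nonzero there.

The implicit function theorem gives solutions $(g(a),T(a))$ with nonzero Jacobian for all large $a$. They are real-analytic in $a$ and tend to $(g_0,T_0)$. The rate $\nu_0=1/\tilde I(0)$ tends to $1/T_0<\omega/2\pi j$, and $j$ is arbitrary.

Finally, fix a large $a$. Since the Jacobian is nonzero, $\Delta(\lambda)=0$ can be solved for $(g,T)$ when λ is close to $i\omega$. Taking $\operatorname{Re}\lambda>0$ gives the nearby unstable networks. ∎

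## B Non-linear analysis

With $q=Q-Q_0$, Eq. (3) reads

$$\partial_tq=Lq+\bar n\,\mathcal B(Q_0+q),\qquad n-H\bar n+(1+H\bar n)\,q'(\theta)=0. \tag{15}$$

A solution is a pair such that, on bounded time intervals, $q\in H^1(\mathcal H_0)\cap L^2(\mathcal D)$ and $n\in L^2$.

Solutions preserve positivity as long as $1+H\bar n>0$. Indeed, Kato's inequality on each side of $r$ gives

$$\frac d{dt}\int|Q|\le(1+H\bar n)\left(\left|[Q']_r\right|-|Q'(\theta)|\right)=0,$$

while $\int Q$ is constant. This standard argument (see for instance Bhattacharya 2026) also applies when $\bar n$ is prescribed.

### B.1 Local exponential stability

The following lemma contains Theorem 2(a).

**Lemma 4.** *A linearly stable network is locally exponentially stable if $H=0$ or if $K$ has a bounded density.*

*Proof.* Let $\mathcal E=H^1(\mathbb R_+;\mathcal H_0)\cap L^2(\mathbb R_+;\mathcal D)$. We use the trace theorem for the self-adjoint operator $L_D$, transported by $U$ and projected along $Q_0$. It shows that $\mathcal E$ embeds in $C_b(\mathbb R_+;\mathcal V)$ and that $q\mapsto q|_{t=0}$ maps $\mathcal E$ onto $\mathcal V_0=\mathcal V\cap\mathcal H_0$. By (11) and the Paley–Wiener theorem,

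$$q\mapsto(\partial_tq-Lq,\ q|_{t=0}) \tag{16}$$

is then an isomorphism from $\mathcal E$ onto $L^2(\mathcal H_0)\times\mathcal V_0$.

Extend $n\in L^2(\mathbb R_+)$ by zero, and consider the linear part of (15):

$$(q,n)\mapsto\left(\partial_tq-Lq-(K*n)\,\mathcal BQ_0,\ \ q|_{t=0},\ \ n-HK*n+q'(\theta)\right).$$

By Lemma 3, eliminating $q$ leaves multiplication of $\hat n$ by Δ. By linear stability and (10), $1/\Delta$ is bounded and holomorphic in the right half-plane. So this map is an isomorphism too. It remains one when all time-dependent norms are weighted by $e^{\eta t}$ with small $\eta>0$. Indeed, the weight replaces $\partial_t$ by $\partial_t-\eta$ and $K$ by $e^{\eta t}K$, and both changes are small in operator norm.

The history of $n$ adds to $\bar n$ a known term bounded by $c\,\epsilon\,e^{-\eta_0t}$. The remaining terms of (15) are $\bar n\,\mathcal Bq$ and $H\bar n\,q'(\theta)$. They are bounded bilinear expressions in the weighted norms:

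- if $H=0$, we use $\bar n\in L^2$ and $q'\in L^\infty(\mathcal H)$;
- if $K$ has a bounded density, then $e^{\eta t}K\in L^2$, and we use $\bar n\in L^\infty$ and $q\in L^2(\mathcal D)$.

The contraction principle gives a solution with $\|e^{\eta t}q\|_{\mathcal E}+\|e^{\eta t}n\|_{L^2}\le c\,\epsilon$.

For uniqueness, let $N(t)$ be the norm on $[0,t]$ of any solution with the same data, including the supremum of $\|q\|_{\mathcal V}$. By causality, the same estimates give $N\le c\,\epsilon+cN^2$, with $c$ independent of $t$. Since $N$ is continuous, it stays of order ε, and the contraction estimate shows that the two solutions agree. ∎

### B.2 Periodic solutions

We follow the method of Crandall and Rabinowitz (1977), but keep the period fixed and vary two parameters of the network.

**Lemma 5.** *Let a network depend smoothly on $\xi\in\mathbb R^2$. Suppose that at $\xi=\xi_0$:*

*(i) $\Delta(i\omega)=0$, and $\xi\mapsto\Delta(i\omega)$ has nonzero Jacobian;*

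*(ii) $\Delta(ik\omega)\ne0$ for $k=0$ and for all integers $k\ge2$.*

*Then the network at $\xi_0$ is a bifurcation point in the sense of Theorem 2(b).*

*Proof.* An affine change of $y$ brings reset and threshold to their positions at $\xi_0$. It preserves the conditions defining $\mathcal D$ and adds to $L$ small constant multiples of $\partial_y$ and $\partial_y^2$. We can thus work in fixed spaces, in which $L$, $\mathcal B$ and $Q_0$ depend smoothly on ξ.

Let $\mathbb T=\mathbb R/(2\pi/\omega)\mathbb Z$. By (11) and Fourier series, $\partial_t-L$ is an isomorphism from $H^2(\mathbb T;\mathcal H_0)\cap H^1(\mathbb T;\mathcal D)$ onto $H^1(\mathbb T;\mathcal H_0)$. Multiplication by a function in $H^1(\mathbb T)$ is bounded on the latter space. Hence $\partial_t-L-\bar n\mathcal B$ is also an isomorphism when $n$ is small in $H^1(\mathbb T)$ and ξ is near $\xi_0$.

The first equation of (15) therefore determines $q$ as a smooth function of $(n,\xi)$. The second becomes an equation $\mathcal F(n,\xi)=0$ in $H^1(\mathbb T)$, where $\mathcal F$ is smooth and $\mathcal F(0,\xi)=0$. By Lemma 3, $D_n\mathcal F(0,\xi)$ multiplies the $k$-th Fourier coefficient by $\Delta(ik\omega)$.

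Write $n=\epsilon(\cos\omega t+v)$, where $v$ is real and has no Fourier modes $\pm1$. The map $\mathcal F/\epsilon$ extends smoothly to $\epsilon=0$, and it vanishes at $(\epsilon,v,\xi)=(0,0,\xi_0)$. Its derivative in $(v,\xi)$ at this point is invertible. On the modes $\pm1$ this is (i), and on the other modes it follows from (ii) and (10). The implicit function theorem gives solutions with $v\to0$ and $\xi\to\xi_0$ as $\epsilon\to0$. Their first harmonic is nonzero, so their minimal period is $2\pi/\omega$.

It remains to check that $Q\ge0$. Prescribe the periodic function $\bar n$ just found, and solve the linear equation for the density with initial value $Q_0$. This solution is nonnegative. Its difference from $Q$ has zero mass and decays exponentially, because the weighted version of (16) remains invertible after the small perturbation $\bar n\mathcal B$. Since $Q$ is periodic, $Q\ge0$. ∎

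*Proof of Theorem 2(b).* The networks of Appendix A.5 satisfy (i) with $\xi=(g,T)$, and they have $\Delta(0)>0$. We must exclude zeros at $ik\omega$ for $k\ge2$.

The function

$$f(x)=\frac1x\operatorname{Im}\frac1{\hat h(ix)}=\frac{S(x)}{x\,|\hat h(ix)|^2}$$

is meromorphic near the real axis, because $K$ has an exponential moment. At the origin, $f(0)=1+\int tK(dt)>0$. If $f(kx)=f(x)$ identically for some $k\ge2$, iteration gives $f\equiv f(0)$. This is impossible when $S$ takes negative values. So, after discarding countably many ω, we have $f(k\omega)\ne f(\omega)$ for every $k\ge2$ with $\hat h(ik\omega)\ne0$.

Fix $k\ge2$. If $\hat h(ik\omega)=0$, then $\Delta(ik\omega)=1$. Otherwise consider, along the curve $(g(a),T(a))$,

$$d_k(a)=\tilde I(ik\omega)\,\Delta(ik\omega)=\tilde I(ik\omega)+g\,\hat h(ik\omega)\,\tilde I(1+ik\omega).$$

We claim that $d_k(\infty)\ne0$. If $k\omega T_0\in2\pi\mathbb Z$, the first term vanishes at $a=\infty$ and the second does not. If not, $d_k(\infty)=0$ and the imaginary part of (14) would give

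$$f(k\omega)=-\tfrac12\,g_0(1+e^{-T_0})=f(\omega),$$

which we have excluded.

Each $d_k$ is real-analytic and not identically zero, so it has at most countably many zeros. Any large $a$ outside the union of these sets satisfies (ii), and Lemma 5 applies. ∎

## C A single synaptic time

*Proof of Theorem 3.* Here $\Delta=1+Ge^{-\lambda\delta}R(\lambda)$, where $R=X/(1+\lambda)$ is bounded and $R\sim\lambda^{-1/2}$ at infinity.

*(a)* For small $G$ there are no zeros. For large $G$, consider the equation

$$\delta\lambda-\log G=i\pi+\log R(\lambda)$$

on the disc $|\delta\lambda-\log G|\le\frac12\log G$. The right side is $O(\log\log G)$ there. Rouché's theorem gives a solution, which is a zero of Δ with positive real part.

Let $G_c$ be the infimum of the values of $G$ for which the network is not linearly stable. Then $0<G_c<\infty$. By (10) and compactness, Δ has a zero in the closed half-plane at $G=G_c$. It lies on the imaginary axis, since a zero in the open half-plane would persist for smaller $G$. It is not at the origin, since $\Delta(0)>0$. For $G<G_c$, Lemma 4 applies.

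*(b)* We have $S\ge0$ on $(0,\omega_*]$, so Theorem 1(a) gives $\omega>\omega_*$.

*(c)* By Lemma 2(b,c), $\hat hX/\theta\to\hat h$ uniformly on the imaginary axis. The neutral modes at $G_c$ correspond to the leftmost intersection of the curve $\omega\mapsto(\hat hX/\theta)(i\omega)$ with the negative real axis.

The limiting curve $\hat h(i\omega)=e^{-i\omega\delta}/(1+i\omega)$ first meets that axis at $\omega_*$, and crosses it there. Its modulus decreases strictly to zero. The perturbed curve therefore has an intersection near $\hat h(i\omega_*)$, and the frequencies of its leftmost intersection stay bounded. Any limit ω of these frequencies has $\hat h(i\omega)$ real and at most $\hat h(i\omega_*)$. This forces $\omega=\omega_*$. ∎

## D Recurrent noise

*Proof of Theorem 4.* *(a)* Write (5) as

$$\Delta=1+\hat h\,[GX-H(1+\lambda)-HF],\qquad F(\lambda)=\frac{1+\lambda}{2+\lambda}X(\lambda)X(\lambda+1)-1-\lambda .$$

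The functions $X$ and $F$ are holomorphic near 0 and real on the real axis. Since $\log I$ is strictly convex on $(-1,\infty)$, we have $dX/d\lambda>0$ at $\lambda=0$. By Lemma 2(a), $\operatorname{Im}X(i\omega)=\sqrt{\omega/2}+O(1)$ and $F(i\omega)=O(\sqrt\omega)$ as $\omega\to\infty$. Together with Proposition 1, this shows that

$$|\operatorname{Im}F(i\omega)|\le c\,\operatorname{Im}X(i\omega)\qquad\text{for all }\omega>0,$$

uniformly on the compact set of pairs $(r,\theta)$. Choose $\epsilon_0$ so that $c\,\epsilon_0<1$ and $\epsilon_0X(1)\le2$ on this set.

If $\Delta(i\omega)=0$, then $\hat h(i\omega)\ne0$. Dividing by $\hat h$ and taking imaginary parts gives

$$\frac{S(\omega)}{|\hat h(i\omega)|^2}=H\omega-\left(G\operatorname{Im}X-H\operatorname{Im}F\right)<H\omega,$$

which is (6).

Suppose that (6) never holds, and replace $(G,H)$ by $(sG,sH)$ with $0\le s\le1$. No neutral frequency can occur, and $\Delta(0)=1+sX(0)[G-HX(1)/2]\ge1$. By (10) and the argument principle, the network is linearly stable. Lemma 4 gives the last assertion.

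*(b)* By the implicit function theorem, condition (i) of Lemma 5 persists for small $H>0$, after a small change of $(g,T)$. Condition (ii) persists by (10) for large $k$, and by continuity for the finitely many other $k$. The last paragraph of Appendix A.5 and Lemma 5 then apply. ∎

*Proof of Theorem 5.* Put $x=C\nu_0$, so that $\sigma_0^2=\sigma_{ext}^2+J^2x$ and

$$\theta=\sqrt2\,\frac{V_\theta-\mu_{ext}+Jx}{\sigma_0},\qquad \theta-r=\sqrt2\,\frac{V_\theta-V_r}{\sigma_0},\qquad G=\sqrt2\,\frac{Jx}{\sigma_0},\qquad H=\frac{J^2x}{\sigma_0^2}.$$

Stationary states are the solutions of $xI(0)=C$. The left side is continuous in $x\ge0$ and vanishes at $x=0$. It tends to infinity with $x$, since $I(0)\ge(\theta-r)w_0(r)$. So stationary states exist, and for all of them $x\to\infty$ as $C\to\infty$. In this limit,

$$\theta\sim\sqrt{2x},\qquad \theta-r\to0,\qquad G=\theta+o(1),\qquad H=1-O(\theta^{-2}).$$

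With $\hat K=1/(1+\delta\lambda)$, Eq. (5) is equivalent to

$$(1+\delta\lambda)(1+\lambda)(2+\lambda)+X(\lambda)\left[G(2+\lambda)-H(1+\lambda)X(\lambda+1)\right]=0 .$$

Set $\lambda=\theta^{2/3}z$, with $z$ in a compact subset of the open right half-plane. By Lemma 2(b), both $X(\lambda)$ and $HX(\lambda+1)$ equal $\theta+o(1)$. The bracket is therefore $\theta+o(\theta^{2/3})$. After division by $\theta^2$, the left side converges locally uniformly to $\delta z^3+1$. This polynomial has simple zeros at $z=\delta^{-1/3}e^{\pm i\pi/3}$, and Hurwitz's theorem completes the proof. ∎
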